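\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\textbf{Exact Tracking Performance with Two-Channel Constraints:\\ Conditions for Global Optimality of Linear Strategies}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the best tracking performance of a networked control system with a noisy up-link and a noisy down-link, when the sensor, the remote controller and the actuator may all use causal nonlinear strategies. The plant is linear, discrete-time, driven by Gaussian noise and fully observed by the sensor. It follows a leader that has the same dynamics and is observed only by the controller. Each link is memoryless and has noiseless output feedback. We show that the randomness of the leader can make linear strategies exactly optimal. For single-input plants satisfying standard regularity and observability conditions, this holds over two white Gaussian links whenever the leader's noise covariance exceeds the optimal error covariance of the up-link alone and the down-link capacity is above a finite threshold. Non-minimum phase zeros and repeated unstable poles are allowed. When the noises excite one mode, we give the optimum in closed form under an explicit condition. Every pair of signal-to-noise ratios above the stabilization threshold meets this condition once the leader's variance is large enough. In this case we also find the exact power region for small target errors. For many parallel loops and large down-link capacity, the variance threshold in our lower bound is sharp among links of given capacities.
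\end{abstract}

\section{Introduction}

A central question for networked control systems (NCSs) is how the smallest achievable tracking error depends on the plant and on the communication channels. Without a channel, it is governed by the non-minimum phase zeros and the delay of the plant \cite{Toker}. With a noisy channel, unstable poles impose a minimal signal-to-noise ratio (SNR) \cite{Braslavsky}, and the noise adds further terms to the error \cite{Ding,Guan}. In \cite{Chen}, Chen, Hu, Guan, Chi and He place a two-parameter controller between two power-constrained Gaussian channels, with leader--follower tracking as a motivating example. They optimize over linear time-invariant (LTI) controllers in continuous time, with fixed channel filters. Such an optimum is a limitation of a design class. To obtain a limitation of the plant and the channels, one has to allow coding, memory and nonlinear processing at every node.

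For one channel with feedback this stronger question is well understood. In \cite{Bansal}, linear strategies are proved optimal for a scalar plant. In \cite{Tatikonda,Tanaka,Kostina}, the cost of a vector plant is bounded through sequential rate distortion theory, and the resulting bound is attained on matched Gaussian channels.

Two channels in series behave differently. The information pattern is nonclassical \cite{Witsenhausen}, and the middle node can regenerate a discrete message instead of passing noise along. In \cite{Lipsa,Zaidi13}, quantizers are shown to beat linear maps on static Gaussian cascades, in \cite{Zaidi13} with a single relay. In \cite{Yuksel,Zaidi14}, necessary conditions and sufficient conditions are given for stabilization over noisy links in series. The closest work to ours concerns block coding of memoryless sources. In \cite{Cuff}, a relay adds its own Gaussian source to the one it receives, and forwarding and recompression are compared with a cut-set bound. In \cite{Yang}, the relay's source is used to smooth the received description, which shows that recompression is within $O(\sqrt D)$ of the optimal rate as the distortion $D$ tends to zero. We know of no earlier exact solution of the corresponding closed-loop problem.

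The aim of this paper is to solve that problem when the reference enters at the controller, as in \cite{Chen}. Our model differs from that of \cite{Chen}: time is discrete, the leader has the dynamics of the plant, the sensor sees the state, and the links are memoryless with output feedback. The contributions are as follows. First, for single-input plants over additive white Gaussian noise (AWGN) links, we determine the optimum over all causal strategies and show that an LTI strategy attains it. This requires an observability condition, a sufficiently random leader and a sufficiently good down-link. Multi-input plants are covered on matched links. Second, for one excited mode we obtain a closed form under an explicit condition, which a large leader variance satisfies even when both SNRs are close to the stabilization threshold. Third, we show that the variance threshold of this lower bound is sharp for many parallel loops, general links and large down-link capacity. Finally, for one excited mode we find all pairs of channel powers that achieve a given small error.

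The smoothing idea comes from \cite{Yang}. Two further steps make it exact in closed loop. We split the controller's error into a Gaussian part and a remainder, and show that the down-link can gain from the remainder only in proportion to its variance. We then apply the down-link capacity bound to the controller's estimate plus a fraction of that remainder. The second step is what reaches low SNRs.

The paper is organized as follows. Section \ref{se2} formulates the problem. Section \ref{se3} states and proves the results. Section \ref{se4} gives examples, and Section \ref{se5} concludes.

Our notation is as follows. The transpose is $X^\top$, the spectral norm is $\|X\|$, and $\preceq$, $\prec$ are the semidefinite orders. For a random vector, $\|x\|_2=(\E|x|^2)^{1/2}$, and $x^t$ is its history up to time $t$. Differential entropy and mutual information are $h$ and $I$, in nats.

\section{Problem Formulation}\label{se2}

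The plant and the leader are
\begin{equation}\label{plant}
x_{t+1}=Ax_t+Bu_t+Gw_t,\quad y_t=Cx_t,\qquad
x^{\rm r}_{t+1}=Ax^{\rm r}_t+Gv_t,\quad r_t=Cx^{\rm r}_t,
\end{equation}
with $x_0=x_0^{\rm r}=0$. For a weight $\varepsilon\ge0$, the performance index is
\[
J=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\E\big\{|y_t-r_t|^2+\varepsilon|u_t|^2\big\}.
\]

\begin{assumption}\label{as1}
\begin{enumerate}
\item[(a)] The vectors $w_t\sim\cN(0,W)$ and $v_t\sim\cN(0,V)$ lie in $\mathbb R^m$, with $W,V\succ0$. They and the channel noises are all mutually independent.
\item[(b)] $G$ has full column rank, and $AG=G\Lambda$ for an invertible matrix $\Lambda$.
\item[(c)] The Riccati equation
\[
S=C^\top C+A^\top SA-F^\top YF,\qquad Y=\varepsilon I+B^\top SB,\qquad F=Y^{-1}B^\top SA
\]
has a solution $S\succeq0$ with $Y\succ0$ and $A-BF$ stable.
\end{enumerate}
\end{assumption}

Assumption \ref{as1} is in force throughout. The usual case is $G=I$ and $\Lambda=A$. If $m=1$, the noises excite a single mode, such as an integrator whose drift models a random step.

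A \emph{link} is a memoryless channel with a nonnegative input cost and a budget for the upper limit of the time-averaged expected cost. We assume that its capacity is a finite continuous function of the budget. The up-link and down-link capacities are $R_1$ and $R_2$. An AWGN link with noise variance $\sigma_i^2$ and power budget $\Gamma_i$ has $R_i=\frac12\log(1+\Gamma_i/\sigma_i^2)$.

At each time $t\ge1$ the nodes act in the following order.
\begin{itemize}
\item The sensor knows $x^t$, $u^{t-1}$ and the past up-link outputs. It sends $a_t$, and the up-link outputs $b_t$.
\item The controller knows $b^t$, the leader's states up to time $t$ and the past down-link outputs. It sends $c_t$, and the down-link outputs $d_t$.
\item The actuator knows $d^t$ and applies $u_t$. We set $u_0=0$.
\end{itemize}
All three may use arbitrary measurable maps and an independent shared random variable $\omega$. A strategy is \emph{admissible} if it meets both budgets, $\E|u_t|^2<\infty$ for each $t$, and $\sup_t\E|x_t-x_t^{\rm r}|^2<\infty$. The optimal tracking performance $J^*$ is the infimum of $J$ over admissible strategies. Since capacity is concave in the budget,
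\begin{equation}\label{cap}
\limsup_N\frac1N\sum_{t\le N}I(a_t;b_t)\le R_1,\qquad
\limsup_N\frac1N\sum_{t\le N}I(c_t;d_t)\le R_2,
\end{equation}
and every term is finite.

We next introduce the quantities in which the results are expressed. Put
\begin{gather*}
J_0=\tr\big(G^\top SG(W+V)\big),\qquad \Theta=G^\top F^\top YFG,\\
\Pi(P)=\Lambda P\Lambda^\top+W,\qquad \Omega(T)=\Lambda T\Lambda^\top+W+V,\\
\rho_1(P)=\frac12\log\frac{\det\Pi(P)}{\det P},\qquad
\rho_2(P,T)=\frac12\log\frac{\det(\Omega(T)-P)}{\det(T-P)}.
\end{gather*}
Let $\cP(R_1)=\{P:\ 0\prec P\preceq\Pi(P),\ \rho_1(P)\le R_1\}$ and
\begin{equation}\label{prog}
\Phi(R_1,R_2)=\inf\big\{\tr(\Theta T):\ P\in\cP(R_1),\ P\prec T\preceq\Omega(T),\ \rho_2(P,T)\le R_2\big\}.
\end{equation}

\begin{remark}
$J_0$ is the optimum with ideal links. The matrices $P$ and $T$ stand for the error covariances at the controller and at the actuator. Minimizing $\tr(\Theta P)$ over $\cP(R_1)$ is the convex one-link problem of \cite{Tanaka}. It is shown there that $\cP(R_1)$ is nonempty when $R_1$ exceeds
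\[
R_{\min}=\sum_i\log\max\{1,|\lambda_i(\Lambda)|\}.
\]
\end{remark}

For $K\succeq0$, the function $f_K(X)=\log\det(X+K)-\log\det X$ is convex and nonincreasing on $X\succ0$. It is strictly convex if $K\succ0$. With $W'=\Lambda^{-1}W\Lambda^{-\top}$,
\[
\rho_1(P)=\log|\det\Lambda|+\tfrac12f_{W'}(P),\qquad
\rho_2(P,T)=\tfrac12f_{\Omega(T)-T}(T-P).
\]
Hence, for $P,P'\prec T\preceq\Omega(T)$,
\begin{equation}\label{tangent}
\rho_2(P',T)\ge\rho_2(P,T)+\tfrac12\tr\big(H(P,T)(P'-P)\big),
\end{equation}
where $H(P,T)=(T-P)^{-1}-(\Omega(T)-P)^{-1}\succeq0$.

\section{Tracking performance limitations}\label{se3}

Our first result places no restriction on the multiplicities of the poles and zeros.

\begin{theorem}\label{th1}
Let $(\Lambda,\Theta)$ be observable and $R_1>R_{\min}$. Then $\tr(\Theta P)$ has a unique minimizer $P_1$ on $\cP(R_1)$. Suppose that
\[
V\succ P_1 .
\]
Then there is a finite $\bar R$, depending only on $\Lambda,\Theta,W,V$ and $R_1$, such that the following hold for every $R_2\ge\bar R$.
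\begin{enumerate}
\item[(i)] For any links of capacities $R_1$ and $R_2$, we have $J^*\ge J_0+\Phi(R_1,R_2)$.
\item[(ii)] If the plant has one input and both links are scalar AWGN links, then
\[
J^*=J_0+\Phi(R_1,R_2),
\]
and an LTI strategy attains this value.
\item[(iii)] If the plant has $k$ inputs, the conclusion of (ii) holds for suitably chosen links of capacities $R_1,R_2$, each consisting of at most $k$ parallel AWGN subchannels.
\end{enumerate}
\end{theorem}

The proof uses four lemmas. The first two are standard, as in \cite{Tatikonda,Tanaka}. Define
\[
\xi_{t+1}=\Lambda\xi_t+w_t,\qquad \eta_{t+1}=\Lambda\eta_t+v_t,\qquad \zeta_t=\xi_t-\eta_t,\qquad \xi_0=\eta_0=0,
\]
and
\[
\cA_t=\sigma(\omega,d^t),\qquad \cC_t=\sigma(\omega,d^t,b^t,\eta^t),\qquad \cB_t=\sigma(\cC_{t-1},b_t).
\]
Let $T_t=\Cov(\zeta_t-\E[\zeta_t|\cA_t])$. A \emph{scheme} chooses $a_t$ as a function of $(\xi^t,\cC_{t-1})$ and $c_t$ as a function of $(\cB_t,\eta_t)$, meets the budgets, and has $\sup_t\|T_t\|<\infty$. The lower bounds are proved for all schemes, so they hold even if the sensor learns the reference one step late.

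\begin{lemma}\label{red}
Every admissible strategy defines a scheme, and
\[
J\ge J_0+\limsup_N\frac1N\sum_{t\le N}\tr(\Theta T_t).
\]
Conversely, an $\cA_t$-measurable estimate $\hat\zeta_t$ with bounded mean-square error yields a stabilizing input with
$J=J_0+\limsup_N\frac1N\sum_{t\le N}\E|\Theta^{1/2}(\zeta_t-\hat\zeta_t)|^2$.
\end{lemma}

\begin{proof}
We have $\tilde x_t:=x_t-x_t^{\rm r}=G\zeta_t+x_t^{\rm u}$, where $x_t^{\rm u}=\sum_{j<t}A^{t-1-j}Bu_j$ is known to the actuator. Thus $GT_tG^\top\preceq\E\tilde x_t\tilde x_t^\top$, and $T_t$ is bounded. Completing squares with the Riccati equation gives
\[
J=J_0+\limsup_N\frac1N\sum_{t\le N}\E|Y^{1/2}(u_t+F\tilde x_t)|^2 .
\]
Conditioning on $\cA_t$ gives the lower bound. For the converse, take $u_t=-F(G\hat\zeta_t+x_t^{\rm u})$ and use the stability of $A-BF$.
\end{proof}

\begin{lemma}\label{lin}
Let $0\prec P\preceq\Pi(P)$ and $P\prec T\preceq\Omega(T)$. There are parallel AWGN links, of capacities $\rho_1(P)$ and $\rho_2(P,T)$, on which an LTI strategy achieves $J=J_0+\tr(\Theta T)$. They have $\rank(\Pi(P)-P)$ and $\rank(\Omega(T)-T)$ subchannels, respectively.
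\end{lemma}

\begin{proof}
Write $\Pi=\Pi(P)$ and $P^{-1}-\Pi^{-1}=U^\top U$, where $U$ has full row rank and $U\Pi U^\top$ is diagonal with entries $s_j$. Normalize the subchannel noises to unit variance, and set
\[
a_t=U(\xi_t-\Lambda\hat\xi_{t-1}),\qquad \hat\xi_t=\Lambda\hat\xi_{t-1}+PU^\top b_t,\qquad\hat\xi_0=0 .
\]
The prediction error has transition matrix $\Lambda_c=\Lambda P\Pi^{-1}$, and
\[
\Pi=\Lambda_c\Pi\Lambda_c^\top+\Lambda PU^\top UP\Lambda^\top+W .
\]
So $\Lambda_c$ is stable, and this is a stationary Kalman filter. In steady state, $\xi_t-\hat\xi_t$ has covariance $P$ and is independent of $b^t$. The updates $PU^\top b_t$ are white with covariance $\Pi-P$. Subchannel $j$ has SNR $s_j$, and $\sum_j\frac12\log(1+s_j)=\rho_1(P)$. By water-filling, this is the capacity of the link with noise variances $1/(1+s_j)$ and total power $\sum_js_j/(1+s_j)$.

In steady state, the controller's signal $\hat\xi_t-\eta_t$ obeys the recursion of $\xi_t$ with $W$ replaced by $\Sigma=\Pi-P+V$. With $Q=T-P$,
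\begin{equation}\label{sig}
\Omega(T)-P=\Lambda Q\Lambda^\top+\Sigma,\qquad \Sigma\succeq V .
\end{equation}
Apply the same construction to that signal, with $Q$ in place of $P$. The two steady-state errors are independent, so their sum has covariance $T$. Transients decay, and Lemma \ref{red} applies.
\end{proof}

For the lower bound we use three facts. They are applied to conditional laws, on a probability space enlarged by independent randomness. The couplings can be chosen measurably \cite[Corollary 5.22]{Villani}.

\begin{enumerate}
\item[(F1)] \cite{Brenier,McCann} A random vector with a density equals $\nabla\varphi(n)$ for a convex $\varphi$ and a standard normal $n$ that is a function of that vector. If $\psi$ is convex and both $X$ and $\nabla\psi(X)$ have densities, then $h(\nabla\psi(X))=h(X)+\E\log\det\nabla^2\psi(X)$. Here $\nabla^2\psi$ is the Hessian that exists almost everywhere.
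\item[(F2)] \cite{Talagrand} If $g\sim\cN(0,P)$ and $Z$ is any random element, there is $g'\sim\cN(0,P)$, independent of $Z$, with $\E|g-g'|^2\le2\|P\|\,I(g;Z)$.
\item[(F3)] For $K\succ0$, let
\[
\cD_K(X|\cA)=\tfrac12\log\det(2\pi K)+\tfrac12\E X^\top K^{-1}X-h(X|\cA)
\]
be the mean divergence of the law of $X$ given $\cA$ from $\cN(0,K)$. If $n\sim\cN(0,K')$ is independent of $(X,X',\cA)$ and $K'\succ0$, then
\[
\cD_{K+K'}(X'+n|\cA)\le\cD_K(X|\cA)+\frac{\E|X-X'|^2}{2\lambda_{\min}(K')}.
\]
\end{enumerate}

Fact (F3) is a case of the shifted composition rule \cite{Altschuler}. To verify it, compare the law of $(X,X'+n)$ with that of $(X_0,X_0+n)$, where $X_0\sim\cN(0,K)$ is independent. The chain rule and convexity bound this divergence by the right side. Then discard the first coordinate.

Now fix a scheme, and let $e_t=\xi_t-\E[\xi_t|\cB_t]$ be the controller's error. The information pattern has the following property:
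\begin{equation}\label{indep}
\text{$v_{t-1}$ and the down-link noise at time $t$ are jointly independent of $(\xi^t,\cB_t)$.}
\end{equation}
In particular, $\xi_t$ has the same conditional law given $\cC_t$ as given $\cB_t$. Write $\langle\cdot\rangle$ for the limit of time averages along a sequence of horizons, chosen so that the finitely many bounded sequences used below have such limits. Put $T=\langle T_t\rangle$ and $\bar P=\langle\Cov e_t\rangle$. Conditioning reduces error covariances, so
\begin{equation}\label{order}
\bar P\preceq\Pi(\bar P),\qquad \bar P\preceq T\preceq\Omega(T).
\end{equation}

The next lemma says that a limited up-link forces a Gaussian part into the controller's error. Its entropy computation adapts the transport proof of the entropy power inequality in \cite{Rioul}.

\begin{lemma}\label{gauss}
There is $P_0\succ0$ with $\rho_1(P_0)\le R_1$ and the following property. For every $0\prec P\preceq P_0$ there are vectors $g_t\sim\cN(0,P)$, built from $(e_t,\cB_t)$ and independent randomness, such that $g_t$ is independent of $\cC_t$ and $\Delta_t=e_t-g_t$ satisfies
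\begin{equation}\label{delta}
\E[\Delta_t|\cC_t]=0,\qquad \langle\Cov\Delta_t\rangle=\bar P-P .
\end{equation}
In particular, $P_0\preceq\bar P$.
\end{lemma}

\begin{proof}
The statement is invariant under linear changes of coordinates, so assume $W'=I$. Then $w_t'=\Lambda^{-1}w_t$ is standard normal. Data processing gives
\begin{equation}\label{up}
I(a_t;b_t)\ge h(\xi_t|\cC_{t-1})-h(e_t|\cB_t),
\end{equation}
and by \eqref{indep},
\begin{equation}\label{up2}
h(\xi_{t+1}|\cC_t)=\log|\det\Lambda|+h(e_t+w_t'|\cB_t).
\end{equation}
Since $h(\xi_t|\cC_{t-1})\ge h(w_0)$, the entropy $h(e_t|\cB_t)$ is finite. It is bounded above uniformly in $t$.

By (F1), $e_t=\nabla\varphi_t(n_t)$, where $\varphi_t$ is convex and $\cB_t$-measurable, and $n_t$ is standard normal and independent of $\cB_t$. Put $H_t=\nabla^2\varphi_t(n_t)$ and $M_t=\E e_tn_t^\top$. Gaussian integration by parts identifies $M_t$ with the Gaussian mean of the distributional Hessian of $\varphi_t$. The singular part of that Hessian is positive semidefinite. Hence $M_t$ is symmetric and $M_t\succeq\E H_t$. The sequence $M_t$ is bounded; let $M=\langle M_t\rangle$.

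Fix $K\succ0$ and put $z=w_t'-Kn_t$. Given $(z,\cB_t)$, the vector $n_t$ is Gaussian with covariance $(I+K^2)^{-1}$. Also $e_t+w_t'=\nabla\varphi_t(n_t)+Kn_t+z$. The map $n\mapsto\nabla\varphi_t(n)+Kn$ is the gradient of a strongly convex function, so it preserves the existence of a density. Conditioning on $z$ and using (F1), we get
\begin{align*}
h(e_t+w_t'|\cB_t)&\ge h(n_t)-\tfrac12\log\det(I+K^2)+\E\log\det(H_t+K),\\
h(e_t|\cB_t)&=h(n_t)+\E\log\det H_t .
\end{align*}
Since $f_K$ is convex and nonincreasing,
\[
h(e_t+w_t'|\cB_t)-h(e_t|\cB_t)\ge f_K(M_t)-\tfrac12\log\det(I+K^2).
\]
Sum \eqref{up}, and use \eqref{up2}, \eqref{cap} and convexity again. This shows that $M$ is nonsingular and that
\[
R_1\ge\log|\det\Lambda|+f_K(M)-\tfrac12\log\det(I+K^2).
\]
For $K=M^{-1}$, the right side is $\log|\det\Lambda|+\frac12\log\det(I+M^{-2})=\rho_1(M^2)$. So we take $P_0=M^2$.

Given $P\preceq P_0$, let $g_t=PM^{-1}n_t+n_t'$, with independent $n_t'\sim\cN(0,P-PP_0^{-1}P)$. Then $\Cov g_t=P$ and $\langle\E e_tg_t^\top\rangle=P$. By \eqref{indep}, the pair $(e_t,g_t)$ has the same law given $\cC_t$ as given $\cB_t$. The remaining claims follow.
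\end{proof}

The following lemma is the main step. It bounds what the down-link can gain from the remainder $\Delta_t$.

\begin{lemma}\label{key}
Let $0\prec P\preceq P_0$, and suppose $\nu:=\lambda_{\min}(V-P)>0$. Put $\Psi=\bar P-P$ and $\ell=\|\Lambda\|$. For all $\kappa\in[0,1]$ and $\alpha\in(0,\nu)$, the matrix $P_\kappa=P+(1-\kappa^2)\Psi$ satisfies $P_\kappa\prec T$ and
\begin{equation}\label{main}
\rho_2(P_\kappa,T)\le R_2+\frac{\big[\kappa(1+\ell^2)\sqrt{\|P\|/\alpha}+(1-\kappa)(1+\ell)\big]^2}{2(\nu-\alpha)}\,\tr\Psi .
\end{equation}
In particular, $P\prec T$. Moreover, $\rho_2(P,T)\le R_2$ whenever $\mu=\lambda_{\min}(H(P,T))$ satisfies
\begin{equation}\label{dom}
\mu\nu\ge(1+\ell)^2\qquad\text{or}\qquad \mu^2\nu^3\ge27(1+\ell)^2(1+\ell^2)^2\|P\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $s_t=\zeta_t-e_t=\E[\zeta_t|\cC_t]$, and define
\[
X_t=s_t-\E[s_t|\cA_t]+\kappa\Delta_t,\qquad X_t^-=s_t-\E[s_t|\cA_{t-1}]+\kappa\Delta_t .
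\]
By \eqref{delta} and orthogonality,
\begin{equation}\label{covs}
\langle\Cov X_t\rangle=T-P_\kappa,\qquad \langle\Cov X_t^-\rangle=\Omega(T)-P_\kappa .
\end{equation}
The vector $X_t^-$ is determined before the down-link acts at time $t$, and it differs from $X_t$ by an $\cA_t$-measurable shift. Therefore
\begin{equation}\label{down}
I(c_t;d_t)\ge h(X_t^-|\cA_{t-1})-h(X_t|\cA_t).
\end{equation}
Writing $\zeta_{t+1}-\E[\zeta_{t+1}|\cA_t]$ in two ways gives
\begin{equation}\label{ident}
X_{t+1}^-+v_t+g_{t+1}+(1-\kappa)\Delta_{t+1}=\Lambda\big(X_t+g_t+(1-\kappa)\Delta_t\big)+w_t .
\end{equation}
By \eqref{ident} and \eqref{indep}, $v_t$ is independent of $(X_{t+1}^-+v_t,\cA_t)$. The same holds at $t=0$. Hence $\Cov X_t^-\succeq V$, and both entropies in \eqref{down} are finite.

\emph{Step 1: decoupling the Gaussian parts.} Take an independent $n\sim\cN(0,\alpha I)$, and put
\[
Y_1=\Lambda X_t+n,\qquad Y_2=X_{t+1}^-+v_t+n .
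\]
The vector $Y_1$ is $\kappa\Lambda\Delta_t+n$ plus a $\cC_t$-measurable term, and $g_t$ is independent of $\cC_t$. Thus
\[
I(g_t;Y_1,\cA_t)\le I(g_t;\kappa\Lambda\Delta_t+n\,|\,\cC_t)\le\frac{\kappa^2\ell^2\|\Delta_t\|_2^2}{2\alpha}.
\]
The same argument with $\cC_{t+1}$ gives $I(g_{t+1};Y_2,\cA_t)\le\kappa^2\|\Delta_{t+1}\|_2^2/(2\alpha)$.

Let $\chi=\kappa\sqrt{\|P\|/\alpha}$. By (F2) there are $g',g''\sim\cN(0,P)$, independent of $(Y_1,\cA_t)$ and of $(Y_2,\cA_t)$ respectively, with
\[
\|g_t-g'\|_2\le\chi\ell\|\Delta_t\|_2,\qquad \|g_{t+1}-g''\|_2\le\chi\|\Delta_{t+1}\|_2 .
\]
We build $g'$ from $(g_t,Y_1,\cA_t)$ and fresh randomness, so that $w_t$ is independent of $(g',Y_1,\cA_t)$. Put $Z_1=Y_1+\Lambda g'+w_t$ and $Z_2=Y_2+g''$. Then \eqref{ident} gives
\begin{equation}\label{dist}
\|Z_1-Z_2\|_2\le\delta_t:=\big(\chi\ell^2+(1-\kappa)\ell\big)\|\Delta_t\|_2+(\chi+1-\kappa)\|\Delta_{t+1}\|_2 .
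\end{equation}

\emph{Step 2: comparing entropies.} Fix $K\succ0$. Given $\cA_t$, the law of $Z_1$ is that of $\Lambda X_t$ convolved with $\cN(0,\alpha I+\Pi(P))$. By data processing,
\[
\cD_{K_1}(Z_1|\cA_t)\le\cD_K(X_t|\cA_t),\qquad K_1=\Lambda K\Lambda^\top+\alpha I+\Pi(P).
\]
Take an independent $n'\sim\cN(0,V-P-\alpha I)$. Given $\cA_t$, the law of $Z_2+n'$ is that of $X_{t+1}^-+v_t$ convolved with $\cN(0,V)$. This is exactly the conditional law of $X_{t+1}^-$. With $K_2=K_1+V-P-\alpha I$, (F3) and \eqref{dist} give
\begin{equation}\label{step}
\cD_{K_2}(X_{t+1}^-|\cA_t)\le\cD_K(X_t|\cA_t)+\frac{\delta_t^2}{2(\nu-\alpha)} .
\end{equation}

\emph{Step 3: averaging.} Inequality \eqref{step} is a lower bound on $h(X_{t+1}^-|\cA_t)-h(X_t|\cA_t)$. Insert it in the sum of \eqref{down} over $t$. The two boundary terms are bounded below, because $\Cov X_t$ is bounded. Let $\mathcal E$ denote the last term of \eqref{main}. By \eqref{cap}, \eqref{covs} and Minkowski's inequality,
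\[
2(R_2+\mathcal E)\ge\log\det K_2+\tr\big(K_2^{-1}(\Omega(T)-P_\kappa)\big)-\log\det K-\tr\big(K^{-1}(T-P_\kappa)\big).
\]
The first two terms sum to at least $\log\det(\Omega(T)-P_\kappa)+m$, and $\Omega(T)-P_\kappa\succeq V$. Take $K=T-P_\kappa+\delta I$ and let $\delta\downarrow0$. This proves $P_\kappa\prec T$ and \eqref{main}.

\emph{Step 4: removing the error term.} By \eqref{tangent},
\[
\rho_2(P_\kappa,T)\ge\rho_2(P,T)+\tfrac12\mu(1-\kappa^2)\tr\Psi .
\]
Under the first condition in \eqref{dom}, take $\kappa=0$ and let $\alpha\downarrow0$. Under the second, take
\[
\alpha=\nu/3,\quad \beta_1=(1+\ell^2)\sqrt{3\|P\|/\nu},\quad \beta_2=1+\ell,\quad \kappa=\max\{0,1-\beta_1/\beta_2\}.
\]
If $\beta_1\le\beta_2$, then $(\kappa\beta_1+(1-\kappa)\beta_2)^2=\beta_1\beta_2(1+\kappa)(1-\kappa^2)$. Otherwise $\kappa=0$ and this square is $\beta_2^2$. In both cases it is at most $2\beta_1\beta_2(1-\kappa^2)$, so
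\[
\mathcal E\le\frac{3\beta_1\beta_2}{2\nu}(1-\kappa^2)\tr\Psi .
\]
The second condition in \eqref{dom} says precisely that $\mu\ge3\beta_1\beta_2/\nu$. Hence $\rho_2(P,T)\le R_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We begin with two observations about a matrix with $0\prec X\preceq\Lambda X\Lambda^\top+\Xi$, where $\Xi\succ0$. Call $\frac12\log\det(\Lambda X\Lambda^\top+\Xi)-\frac12\log\det X$ its rate.

\emph{Scaling.} For $\delta\ge0$, the matrix $e^{-\delta}X$ satisfies the same inequalities, and its rate is larger by at most $m\delta/2$.

\emph{Boundedness.} By induction, $\Lambda^{-j}X(\Lambda^{-j})^\top\preceq X+\sum_{i=1}^j\Lambda^{-i}\Xi(\Lambda^{-i})^\top$. Take the trace against $\Theta$ and sum over $0\le j<m$. Observability gives $\|X\|\le c\,(\tr(\Theta X)+\|\Xi\|)$, with $c$ depending only on $\Lambda$ and $\Theta$.

On $\cP(R_1)$ we also have $\det P\ge e^{-2R_1}\det W$. So the sublevel sets of $\tr(\Theta P)$ are compact, and a minimizer exists. The midpoint of two distinct minimizers would have rate below $R_1$, and scaling it would lower the cost. Thus $P_1$ is unique. For small $\delta>0$, the pair $(P_1,P_1+\delta I)$ is feasible in \eqref{prog} once $R_2$ is large. Hence $\Phi(R_1,R_2)\to\tr(\Theta P_1)$ as $R_2\to\infty$.

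\emph{Proof of (i).} Suppose that no $\bar R$ works. By Lemma \ref{red}, there is a sequence of links and schemes with $R_2\to\infty$ and $\tr(\Theta T)<\Phi(R_1,R_2)$. By \eqref{order} and Lemma \ref{gauss}, each $\bar P$ lies in $\cP(R_1)$ and has $\tr(\Theta\bar P)\le\tr(\Theta T)$. Therefore $\bar P\to P_1$, and $T$ stays bounded.

Take $P=P_0$ and $\Psi=\bar P-P_0$. Far along the sequence, $\lambda_{\min}(V-P_0)\ge\lambda_{\min}(V-\bar P)$ is bounded away from zero. Inequality \eqref{main} with $\kappa=0$, and the tangent of $\rho_1$ at $\bar P$, give $\bar P\prec T$ and
\[
\rho_2(\bar P,T)\le R_2+k_1\tr\Psi,\qquad \rho_1(\bar P)\le R_1-k_2\tr\Psi .
\]
Here and below, the constants $k_j>0$ do not vary along the sequence.

Let $P'=e^{-\delta}\bar P$ with $\delta=2k_2\tr\Psi/m$. By scaling, $P'\in\cP(R_1)$. Since $\delta$ is bounded, $\bar P-P'\succeq k_3(\tr\Psi)I$. The pair $(P',T)$ costs less than $\Phi$, so it is infeasible, which means $\rho_2(P',T)>R_2$. Now
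\[
\det\big(I+(\Omega(T)-P')H(P',T)\big)=e^{2\rho_2(P',T)}\to\infty,
\]
and $\Omega(T)$ is bounded, so $\tr H(P',T)\to\infty$. But \eqref{tangent} gives
\[
\rho_2(P',T)\le R_2+\Big(k_1-\frac{k_3}{2}\tr H(P',T)\Big)\tr\Psi ,
\]
which is eventually at most $R_2$. This contradiction proves (i).

\emph{Proof of (ii) and (iii).} By boundedness and \eqref{sig}, the program \eqref{prog} has a minimizer $(P,T)$. We bound the ranks in Lemma \ref{lin} with the following claim.

Let $X$ locally minimize a smooth function subject to $0\prec X\preceq\Lambda X\Lambda^\top+\Xi$ and an upper bound on the rate. Suppose that the gradient $H$ at $X$ is positive semidefinite and nonzero. Then the rate bound is tight, and
\[
\rank(\Lambda X\Lambda^\top+\Xi-X)\le\rank H .
\]
Tightness follows by scaling, since $\tr(HX)>0$. If the rank bound failed, the range of $\Lambda X\Lambda^\top+\Xi-X$ would contain some $x\ne0$ with $Hx=0$. For small $\delta$, the matrix $X+\delta xx^\top$ is feasible. Its rate is lower by an amount of order $\delta$, while the objective changes by $o(\delta)$. Scaling then lowers the objective by an amount of order $\delta$, a contradiction.

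Apply the claim to $Q=T-P$ with $P$ fixed, $\Xi=\Sigma$ and $H=\Theta$. Every optimal pair therefore has $\rho_2(P,T)=R_2$ and $\rank(\Omega(T)-T)\le\rank\Theta$. It follows that $P$ locally minimizes $\rho_2(\cdot,T)$ on $\cP(R_1)$, since otherwise some optimal pair would have $\rho_2<R_2$. The gradient of this function is $H(P,T)/2$. It is nonzero and has the same rank as $\Omega(T)-T$. A second use of the claim gives $\rho_1(P)=R_1$ and $\rank(\Pi(P)-P)\le\rank\Theta$.

Finally, $\rank\Theta$ is at most the number of inputs, and a scalar AWGN link is determined up to scaling by its capacity. Lemma \ref{lin} completes the proof.
\end{proof}

The threshold $\bar R$ comes from compactness and is not explicit. For one excited mode, or for identical loops that share the links, we obtain an explicit condition that also covers poor down-links.

\begin{theorem}\label{th2}
Let $\Lambda=\lambda I$, $W=\sigma_w^2I$, $V=\sigma_r^2I$ and $\Theta=\theta I$, as is always the case when $m=1$. Suppose that $\gamma_i=e^{2R_i/m}>\max\{1,\lambda^2\}$ for $i=1,2$, and put
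\[
p=\frac{\sigma_w^2}{\gamma_1-\lambda^2},\qquad q=\frac{(\gamma_1-1)p+\sigma_r^2}{\gamma_2-\lambda^2},\qquad \hat q=\frac{\gamma_2\,q}{\gamma_2-1}.
\]
If
\begin{equation}\label{cond}
\sigma_r^2\ge p+\min\Big\{(1+|\lambda|)^2\hat q,\ \ 3\big[(1+|\lambda|)^2(1+\lambda^2)^2p\,\hat q^2\big]^{1/3}\Big\},
\end{equation}
then, for any links of these capacities, $J^*\ge J_0+m\theta(p+q)$. That is,
\begin{equation}\label{closed}
J^*\ge J_0+m\theta\left[\frac{\sigma_w^2}{\gamma_1-\lambda^2}+\frac{\sigma_w^2+\sigma_r^2}{\gamma_2-\lambda^2}+\frac{(\lambda^2-1)\sigma_w^2}{(\gamma_1-\lambda^2)(\gamma_2-\lambda^2)}\right].
\end{equation}
If link $i$ consists of $m$ identical AWGN subchannels with SNR $\gamma_i-1$, then equality holds and an LTI strategy is optimal.
\end{theorem}

\begin{proof}
Lemma \ref{lin} with $P=pI$ and $T=(p+q)I$ gives achievability.

For the lower bound, add a uniformly random orthogonal matrix $O$ to $\omega$, and run the given scheme on $(O\xi,O\eta)$. This preserves the budgets and $\tr T_t$. The transport map in (F1) commutes with rotations. So $T$ and the matrix $M$ in the proof of Lemma \ref{gauss} become multiples of $I$. From $\rho_1(P_0)\le R_1$ we get $P_0\succeq pI$.

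Apply Lemma \ref{key} with $P=pI$ and $\nu=\sigma_r^2-p>0$. It gives $T=(p+q')I$ with $q'>0$. Suppose that $q'<q$. Then
\[
e^{2\rho_2(P,T)/m}=\lambda^2+\frac{(\gamma_1-1)p+\sigma_r^2}{q'}>\gamma_2,\qquad
\mu=\frac{1-e^{-2\rho_2(P,T)/m}}{q'}>\frac1{\hat q}.
\]
The second inequality and \eqref{cond} imply \eqref{dom}. Hence $\rho_2(P,T)\le R_2$, which contradicts the first inequality. So $q'\ge q$, and Lemma \ref{red} gives \eqref{closed}.
\end{proof}

\begin{remark}\label{regimes}
With all other parameters fixed, condition \eqref{cond} holds in each of three situations.
\begin{enumerate}
\item[(a)] $\sigma_r^2$ is large. The second entry of the minimum grows only as $(\sigma_r^2)^{2/3}$.
\item[(b)] $\gamma_1$ is large. Then $p\to0$ while $\hat q$ stays bounded, so any $\sigma_r^2>0$ is covered.
\item[(c)] $\sigma_r^2>p$ and $\gamma_2$ is large.
\end{enumerate}
\end{remark}

The zeros enter \eqref{closed} only through $J_0$ and $\theta$, which are given by a classical $H_2$ computation (compare \cite{Toker}).

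\begin{corollary}\label{zeros}
Let $(A,B,C)$ be a minimal single-input single-output plant with no zeros on the unit circle. Let it have relative degree $n_\infty$ and non-minimum phase zeros $z_i$ of multiplicities $m_i$. Let $m=1$, $CG=1$ and $\varepsilon=0$. Then in Theorem \ref{th2},
\[
\theta=\lambda^{2n_\infty}\prod_i\left|\frac{\lambda\bar z_i-1}{\lambda-z_i}\right|^{2m_i},\qquad
J_0=(\sigma_w^2+\sigma_r^2)\frac{\theta-1}{\lambda^2-1},
\]
with the limit taken if $|\lambda|=1$. In particular, for $\lambda=1$ and AWGN links satisfying \eqref{cond},
\[
J^*=(\sigma_w^2+\sigma_r^2)\Big(n_\infty+\sum_im_i\frac{|z_i|^2-1}{|z_i-1|^2}\Big)+\sigma_w^2\frac{\sigma_1^2}{\Gamma_1}+(\sigma_w^2+\sigma_r^2)\frac{\sigma_2^2}{\Gamma_2}.
\]
\end{corollary}

\begin{proof}
Let $L(z)=z^{-n_\infty}\prod_i\big((z-z_i)/(\bar z_iz-1)\big)^{m_i}$ be the all-pass factor of the plant. The number $G^\top SG$ is the least output energy from the initial state $G$ under a stabilizing input. The attainable outputs are the functions in $H_2$ that agree with $z/(z-\lambda)$ at the zeros of $L$, with multiplicity and including infinity. One of them is
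\[
y^\circ(z)=\frac{z\big(1-L(1/\lambda)L(z)\big)}{z-\lambda}.
\]
Since $L(z)L(1/z)=1$, the function $y^\circ/L$ is analytic in the closed unit disc and vanishes at $0$. So $y^\circ$ is orthogonal to $LH_2$ and has the least norm.

For $|\lambda|<1$, the reproducing property of $z/(z-\lambda)$ shows that this squared norm is $(1-L(1/\lambda)^2)/(1-\lambda^2)$. Both sides are rational in $\lambda$, so the identity extends to the other values. The Riccati equation gives $\theta=1+(\lambda^2-1)G^\top SG=L(1/\lambda)^2$. Letting $\lambda\to1$ gives the last formula.
\end{proof}

The next theorem shows that the threshold $\sigma_r^2=p$ in Remark \ref{regimes}(c) cannot be lowered for general links. The competing strategy is a dynamic form of the forwarding scheme in \cite{Cuff}.

\begin{theorem}\label{th3}
Consider $m$ copies of a loop with one excited mode and $\theta>0$. Fix $\gamma_1>\max\{1,\lambda^2\}$ and $0<\sigma_r^2<p$. For every sufficiently large $\gamma_2$, and then every sufficiently large $m$, there are noiseless digital links of capacities $\frac m2\log\gamma_i$ on which $J^*<J_0+m\theta(p+q)$.
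\end{theorem}

\begin{proof}
As $\gamma_2\to\infty$, we have $\gamma_2q\to(\gamma_1-1)p+\sigma_r^2$, whereas $\gamma_2\sigma_r^2/(\gamma_2/\gamma_1-\lambda^2)\to\gamma_1\sigma_r^2$. The second limit is smaller because $\sigma_r^2<p$. So for large $\gamma_2$ there are $\gamma'<\gamma_1$ and $\gamma''<\gamma_2/\gamma_1$, both above $\max\{1,\lambda^2\}$, with
\begin{equation}\label{fw}
\frac{\sigma_w^2}{\gamma'-\lambda^2}+\frac{\sigma_r^2}{\gamma''-\lambda^2}<p+q .
\end{equation}
The one-link construction in Lemma \ref{lin} tracks $\xi$ and $\eta$ separately with these two errors per component. It uses Gaussian channels whose mutual informations per step are at most $\frac m2\log\gamma'$ and $\frac m2\log\gamma''$.

By \cite{Li}, a channel use of mutual information $I$ bits can be simulated exactly, with shared randomness, by a prefix codeword of mean length at most $I+\log_2(I+1)+5$. The sensor sends such a codeword for $\xi$. The controller forwards it and appends one for $\eta$. The actuator's error per component is then the left side of \eqref{fw}.

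A noiseless link carrying binary strings of mean length at most $\Gamma$ has capacity at most $\Gamma\log2+\log(\Gamma+1)+1$. So capacities $\frac m2\log\gamma'+O(\log m)$ and $\frac m2\log(\gamma'\gamma'')+O(\log m)$ suffice. For large $m$ these are below the prescribed values, and Lemma \ref{red} completes the proof.
\end{proof}

Finally, we determine the channel input powers needed for a prescribed performance.

\begin{theorem}\label{th4}
Let $m=1$ and $\theta>0$, and let both links be AWGN links. Put $\phi_i=\Gamma_i/\sigma_i^2+1-\lambda^2$, and let
\[
0<D\le\frac{\sigma_r^2}{1+(1+|\lambda|)^2}.
\]
Some admissible strategy achieves $J\le J_0+\theta D$ if and only if $D\phi_1>\sigma_w^2$ and
\[
(D\phi_1-\sigma_w^2)(D\phi_2-\sigma_w^2-\sigma_r^2)\ge\sigma_w^2\big(\sigma_w^2+\sigma_r^2+(\lambda^2-1)D\big).
\]
\end{theorem}

\begin{proof}
The stated conditions are a rearrangement of $\phi_1>0$, $\phi_2>0$ and $p+q\le D$. Sufficiency follows from Lemma \ref{lin}.

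Conversely, such a strategy has $T\le D$. Lemma \ref{gauss} gives $\phi_1>0$ and $p\le P_0\le T<\sigma_r^2$. Apply Lemma \ref{key} with $P=p$, and let $q'=T-p>0$. By \eqref{sig}, $\mu\ge1/q'-1/\sigma_r^2$. Hence
\[
\mu\nu\ge\frac{(\sigma_r^2-q')(\sigma_r^2-p)}{q'\sigma_r^2}\ge\frac{\sigma_r^2-T}{T}\ge(1+|\lambda|)^2 .
\]
So $\rho_2(p,T)\le R_2$. This means $\phi_2>0$ and $q\le q'$, and therefore $p+q\le D$.
\end{proof}

\section{Numerical Studies}\label{se4}

The examples below evaluate the formulas of Section \ref{se3}. In all of them $m=1$, $CG=1$, $\varepsilon=0$, and $\sigma_w^2=\sigma_1^2=\sigma_2^2=1$. We compare with the cut-set bound, which results from making one of the two links ideal:
\[
J^*\ge J_0+\theta\max\{\sigma_w^2/\phi_1,\ (\sigma_w^2+\sigma_r^2)/\phi_2\}.
\]

{\bf Example 1:} Take the plant $(z-2)^2/(z^2(z-1))$, with the integrator excited and $\sigma_r^2=1$. The double zero gives $J_0=14$. For $\Gamma_1=\Gamma_2=10$ we have $p=0.1$, $q=0.2$ and $\hat q=0.22$. Condition \eqref{cond} holds because $1\ge0.1+0.88$. Thus $J^*=14.3$, while the cut-set bound is $14.2$.

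{\bf Example 2:} Take the unstable plant $1/(z-2)$, for which $\theta=4$ and the stabilization threshold is an SNR of $3$. Let $\Gamma_1=4$, $\Gamma_2=38$ and $\sigma_r^2=3$. Then $p=1$ and $q=0.2$, and \eqref{cond} holds because $3\ge1+9\cdot0.2\cdot39/38$. Thus $J^*=8.8$, while the cut-set bound is $8$. If $\Gamma_2$ is lowered to $4$, only the second entry in \eqref{cond} is useful, and $\sigma_r^2=10^4$ satisfies it. The variance that our condition requires is therefore large when the down-link is near the threshold.

{\bf Example 3:} For the system of Example 1, require $J\le14.2$. Theorem \ref{th4} applies with $D=0.2$, and the exact power region is $1/\Gamma_1+2/\Gamma_2\le0.2$. The least total power is $5(1+\sqrt2)^2\approx29.1$. The cut-set bound requires a total of only $15$.

\section{Conclusions}\label{se5}

We have determined the optimal two-channel tracking performance over all causal strategies, under conditions that ask the leader's noise to dominate the up-link error. Under these conditions the reference masks any structure that the sensor could give to its messages, and linear estimation followed by linear re-encoding is exactly optimal. For general single-input plants the result needs a sufficiently good down-link. For one excited mode it extends to every pair of SNRs above the stabilization threshold, provided the leader's variance is large enough.

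Several questions remain open. We do not know the optimum on AWGN links for a weak reference, or whether the requirement on the down-link in Theorem \ref{th1} can be removed for large $V$. Links with colored noise or without output feedback, and leaders whose dynamics differ from those of the plant, are not covered by the exact results.

\end{document}
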